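\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{A Central Subspace for Nonlinear Sufficient Dimension Reduction of Tensors: Sharp Rank Threshold and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear sufficient dimension reduction ordinarily identifies only a $\sigma$-field. We show that the structure-preserving model of Lin, Li and Xue, whose $d$ sufficient predictors are sums over the $r\ge3$ singular triples of a matrix, identifies a linear space. Suppose that the matrix has a density bounded above and below on the set where its singular values lie in a compact interval. For analytic predictors and links, the sufficient space of least dimension $d$ is unique when $r\ge2d$, and can be nonunique when $r=2d-1$. No linearity, completeness or monotonicity condition is needed. For $r\ge2d$ we also prove a local Lipschitz stability inequality: over compact classes of smooth fits, the error in the predictors, up to an affine map, is at most a constant times the error in the regression function. It holds in quantile loss under a nondegeneracy condition that these analytic models satisfy, and in $L_2$ under a uniform version of the condition. Consequently, $\beta$-smooth nondegenerate Tucker predictors of a $p\times q$ matrix, with an unknown $\beta$-smooth link and $\beta\ge2$, have local minimax rate $n^{-\beta/(2\beta+\max(p,q))}$. The results extend to high-order tensors whose CP components have a density bounded above and below.
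\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few statistics that carry all of its information about a response $Y$. Linear SDR rests on the central subspace. Under mild conditions on the support of $X$, the intersection of two sufficient subspaces is sufficient \citep{cook,ylc}, so the sufficient predictors are determined up to a linear map. This is why they can be interpreted. \citet{lka} developed the corresponding theory for matrices and arrays.

Nonlinear SDR gives up this property. Any one-to-one transformation of a sufficient predictor is again sufficient, and the identifiable object is the central $\sigma$-field \citep{llc}. Generalized sliced inverse regression recovers it under a completeness condition. Under source conditions, its rate of convergence was shown to reach $n^{-1/4}$ by \citet{ls} and nearly $n^{-1/3}$ by \citet{ctl}.

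Recently, \citet{llx} introduced nonlinear tensor SDR, with features similar to those of \citet{va}. Writing the singular value decomposition as $X=\sum_{i=1}^rU_iV_i^\top$, they use predictors of the form $\sum_if(U_i)g(V_i)$. Their aims are to retain the meaning of the rows and columns and to gain accuracy. They prove consistency of the estimated predictors and leave the rate open. Their Fisher consistency theorem assumes that the conditional mean of every function in the response kernel space is itself a sum over singular triples. We shall see that, for analytic models, this forces the link to be affine. For a general link, it was not known whether the distribution of $(X,Y)$ determines the predictors.

In this paper we show that it does, once the matrix has enough singular triples. Let $r=\min(p,q)\ge3$, and let the design satisfy Assumption~\ref{a:design} below. There are three main results.

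First, for analytic predictors and links, the intersection of two sufficient spaces is sufficient whenever their dimensions add up to at most $r$. This can fail for any two positive dimensions that add up to $r+1$. Thus a model of dimension $d$ has a central subspace when $r\ge2d$.

Second, for $r\ge2d$ the identification is Lipschitz stable near every nondegenerate model. A fit from a compact class of $C^1$ models with regression error $\epsilon$ recovers the predictors to order $\epsilon$, up to an affine map. The link is unknown and multivariate, and it may have critical points. The error is measured by a quantile, or in $L_2$ under a uniform nondegeneracy condition. The $L_2$ bound also controls the row and column spaces.

Third, rates for the regression function therefore transfer to the predictors. With a $\beta$-smooth link, we obtain the local minimax rate $n^{-\beta/(2\beta+\max(p,q))}$ for $\beta$-smooth Tucker predictors, and the upper bound $n^{-\beta/(2\beta+d)}$ for Gaussian kernels. Our losses and assumptions differ from those behind the kernel rates quoted above, so the exponents are not directly comparable.

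The closest earlier result is that of \citet[Proposition 3.1 and Theorem 3.2]{hm}. They identify and optimally estimate the components of one additive index under an unknown link with derivative bounded away from zero. Proposition~\ref{p:fiber} below treats $d$ indices and needs no monotonicity. Prediction rates for composite functions are well understood \citep{bb,sh}, but they do not by themselves control the inner functions. Functions of sums also appear as Deep Sets, where the latent dimension needed for universality has been studied through power sums \citep{zaheer,wagstaff}; we use power sums in our counterexample. Differentiating an identity between sums one argument at a time is the classical device of the Darmois--Koopman--Pitman theorem \citep{koopman}, and the uniqueness of additive parametrizations goes back to Lie's work on translation manifolds \citep{little}. Our treatment of the modes follows the spherical harmonic argument of \citet{gleason}.

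Section 2 sets up the model. Sections 3 and 4 contain the results on the central subspace and on stability. Section 5 treats the modes, Section 6 the rates, and Section 7 high-order tensors. All proofs are in the Supplementary Material, which follows Section 8.

\section{Outline of our approach}

\subsection{Nonlinear predictors for matrices}

Let $X\in\R^{p\times q}$, with $r=\min(p,q)\ge3$. Fix a compact interval $I\subset(0,\infty)$ of positive length, and let $\mathcal X$ be the set of matrices with all singular values in $I$. The following is assumed through Section 6.

\begin{assumption}\label{a:design}
$X$ takes values in $\mathcal X$, and its Lebesgue density is bounded above and away from zero on $\mathcal X$.
\end{assumption}

A design with a positive continuous density satisfies this after conditioning on $X\in\mathcal X$, which does not change the law of $Y$ given $X$.

Write $X=\sum_i\lambda_iu_iv_i^\top$, where the first coordinate of each $u_i$ is positive. Let $\Theta$ be the set of pairs $(u,v)$ of unit vectors such that the first coordinate of $u$ is nonnegative. For $a:I\times\Theta\to\R^d$, define
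\begin{equation}\label{e:T}
T_a(X)=\sum_{i=1}^ra(\lambda_i,u_i,v_i).
\end{equation}
The model is $Y\indep X\mid T_a(X)$. The stretched-out form of \citet{llx} corresponds to
\begin{equation}\label{e:A}
a(\lambda,u,v)=A(\lambda^{1/2}u,\lambda^{1/2}v).
\end{equation}
Their Tucker and CP forms are special cases of
\begin{equation}\label{e:tucker}
A_k(U,V)=f(U)^\top B_k\,g(V),\qquad k=1,\dots,d,
\end{equation}
with vector-valued $f,g$ and matrices $B_k$. As in their Section 2.3 and their simulations, the factors are not centered.

\subsection{Singular values and frames}

Let $\Omega$ be the set of $\omega=(\mathsf U,\mathsf V)\in O(p)\times O(q)$ with $\mathsf U_{1i}>0$ for $i\le r$, and let $\nu$ be normalized Haar measure on $\Omega$. We call $\omega$ a \emph{frame} and write $\omega_i\in\Theta$ for its $i$th pair of columns. Let $\mu$ be the product of the uniform distribution on $I^r$ and $\nu$. List the singular triples of $X$ in random order and complete the frame at random. By the Jacobian of the singular value decomposition, the density of $(\lambda,\omega)$ with respect to $\mu$ then lies between two positive multiples of
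\[
w(\lambda)=\prod_{i<j}|\lambda_i^2-\lambda_j^2|\prod_i\lambda_i^{|p-q|}.
\]
We regard \eqref{e:T} as a function on $I^r\times\overline\Omega$, and its range means its image on this set. A dot denotes the derivative in the singular value, and $\|\cdot\|$ is the norm of $L_2(P_X)$.

The argument has two stages. For a fixed frame, $T_a$ is a sum of $r$ curves in $\R^d$ whose arguments vary freely. Two representations of the same regression function produce $r$ vectors in a hyperplane of $\R^{2d}$. If $r\ge2d$ these are linearly dependent, and we show that the two families of curves must then differ by an affine map. In the second stage we show that this map does not depend on the frame. Both stages have quantitative versions.

\section{The Central Subspace}

An \emph{analytic predictor} is a scalar function of the form \eqref{e:T}--\eqref{e:A} with $A$ real-analytic on $\R^{p+q}$. This covers Gaussian and polynomial kernels. Spaces of predictors are taken modulo constants. Fix a countable class $\mathcal T$ of bounded functions of $Y$ whose expectations determine a distribution.

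\begin{definition}
A finite-dimensional space $\cS$ of analytic predictors, with basis $T$, is \emph{sufficient} if for every $\tau\in\mathcal T$,
\[
E[\tau(Y)\mid X]=\phi_\tau(T(X)),
\]
where $\phi_\tau$ is analytic on a convex open set containing the range of $T$.
\end{definition}

This implies $Y\indep X\mid T(X)$. If $\mathcal T$ consists of the sines and cosines with rational frequencies, it holds for every model $Y=\phi(T)+\varepsilon$ with such an analytic $\phi$ and an independent error.

\begin{theorem}\label{t:central}
\begin{enumerate}
\item If $\cS$ and $\cS'$ are sufficient and $\dim\cS+\dim\cS'\le r$, then $\cS\cap\cS'$ is sufficient.
\item For the trigonometric class $\mathcal T$ and any $d,d'\ge1$ with $d+d'=r+1$, there is a response, not independent of $X$, with sufficient spaces of dimensions $d$ and $d'$ whose intersection is zero.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:central}
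Suppose that a sufficient space exists, and let $d$ be the least dimension of one. If $r\ge2d$, there is exactly one sufficient space of dimension $d$, and it lies in every sufficient space of dimension at most $r-d$. If $r=2d-1$, uniqueness can fail.
\end{corollary}

When $r\ge2d$, we call this space the \emph{central subspace}. By part 2 of the theorem, the restriction to dimension at most $r-d$ cannot be removed.

\begin{corollary}\label{c:affine}
Let $T$ be a basis of a sufficient space of dimension less than $r$. If $E[\tau(Y)\mid X]$ is itself an analytic predictor, then $\phi_\tau$ is affine.
\end{corollary}

Thus, for such models and Gaussian kernels, condition 2 of Theorem 1 of \citet{llx} requires affine links. The results below place no such restriction on the link.

\section{Stability of the Sufficient Predictors}

An estimator need not be analytic, so we now enlarge the model. Let $Z\in\R^\ell$ be a vector of functions of $Y$. A \emph{parameter} is a pair $\theta=(\phi,a)$ with $\phi\in C^1(\R^d;\R^\ell)$ and $a\in C^1(I\times\Theta;\R^d)$. It specifies
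\[
T_\theta=T_a,\qquad E(Z\mid X)=m_\theta(X)=\phi(T_\theta(X)).
\]
Parameters carry the topology of $C^1$ convergence on compact sets. Models of smaller dimension are included by appending zero coordinates.

\begin{definition}
A frame $\omega\in\overline\Omega$ is \emph{good} for $\theta$ if, for a dense set of $\lambda\in I^r$, any $d$ of the vectors $\dot a(\lambda_i,\omega_i)$, $i\le r$, are linearly independent. The parameter $\theta$ is \emph{regular} if $\phi\in C^2$ and
\begin{enumerate}
\item[(R1)] there is no $\xi\ne0$ such that $D\phi(t)\xi=0$ for all $t$ in a nonempty open subset of $\R^d$ contained in the range of $T_\theta$;
\item[(R2)] almost every frame is good.
\end{enumerate}
It is \emph{uniformly regular} if, in addition, every frame in $\overline\Omega$ is good.
\end{definition}

Condition (R1) says that the link uses all $d$ predictors on every open set. For $d=1$, it says only that the link is not constant on an interval.

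\begin{proposition}\label{p:regular}
Let $T$ be a basis of a central subspace of dimension $d\ge1$. There are $\tau_1,\dots,\tau_\ell\in\mathcal T$, with $\ell\le d$, such that the regression of $Z=(\tau_j(Y))_{j\le\ell}$ is given by a regular parameter with predictor $T$. A regular parameter is uniformly regular if no arc of any curve $a(\cdot,u,v)$ lies in an affine hyperplane.
\end{proposition}

\begin{theorem}\label{t:ident}
Let $r\ge2d$ and let $\theta$ be regular. If $\tilde\theta$ is any parameter with $m_{\tilde\theta}=m_\theta$ almost surely, then $T_{\tilde\theta}=LT_\theta+c$ for an invertible matrix $L$ and a vector $c$. If $d\le r<2d$, this fails for some uniformly regular $\theta$.
\end{theorem}

For $\R^d$-valued predictors we therefore use the affine-invariant losses
\begin{align*}
\rho_\alpha(\tilde T,T)&=\inf\{t\ge0:\ P_X(|L\tilde T+c-T|>t)\le\alpha\ \text{ for some }L,c\},\\
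\rho(\tilde T,T)&=\inf_{L,c}\|L\tilde T+c-T\|_{L_2(\mu)}.
\end{align*}
The first is the $(1-\alpha)$-quantile of the error at a new observation. The norm in the second dominates a multiple of $\|\cdot\|$, so $\rho_\alpha\le C\alpha^{-1/2}\rho$. The following is our main result.

\begin{theorem}\label{t:stable}
Let $r\ge2d$, let $\theta^\circ$ be regular, let $\cK$ be a compact set of parameters, and let $0<\alpha<1$. There are a neighborhood $\cU$ of $\theta^\circ$ and a constant $C$ such that
\begin{equation}\label{e:stable}
\rho_\alpha(T_{\tilde\theta},T_\theta)\le C\,\|m_{\tilde\theta}-m_\theta\|
\qquad\text{for all }\theta\in\cU,\ \tilde\theta\in\cK.
\end{equation}
If $\theta^\circ$ is uniformly regular, the same holds with $\rho$ in place of $\rho_\alpha$.
\end{theorem}

Neither $\theta$ nor $\tilde\theta$ has to be regular, and $\tilde\theta$ need not be near $\theta^\circ$. Although identification is proved by differentiation, no derivative appears on the right side of \eqref{e:stable}. This is why no loss of rate occurs in Section 6.

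\section{Row and Column Spaces}

To interpret the modes, we must pass from the sum $T_a$ to the summand $a$. Let $\mathcal Q_U$ be the space of quadratic forms in $u$ if $p=r$, and of constants if $p>r$. Define $\mathcal Q_V$ likewise, and put $\cN=\mathcal Q_U+\mathcal Q_V$. The sum of a quadratic form over an orthonormal basis is its trace, so $T_b$ is constant for $b\in\cN$. This is the only ambiguity.

\begin{proposition}\label{p:gleason}
For every scalar $b\in L_2(I\times\Theta)$, with the uniform probability measure,
\[
\var_\mu(T_b)\ge\tfrac34\dist(b,\cN)^2.
\]
\end{proposition}

The factors in \eqref{e:tucker} have a further ambiguity. Since $|U_i|=|V_i|$, we may multiply $f$ by a positive function of $|U|$ and divide $g$ by the same function of $|V|$. We therefore define the row space separately at each singular value.

Let $\Pi$ be the orthogonal projection off $\mathcal Q_U$ in the variable $u$. Let $K_\lambda$ be the integral operator on $L_2(S^{q-1})^d$ with kernel $(\Pi a)(\lambda,u,v)^\top$. The closure of its range is the \emph{row space at $\lambda$}. Write $P_\lambda$ for the projection onto it, and $\tilde P_\lambda$ for the projection defined by $\tilde a$. For a Tucker predictor, $K_\lambda$ has finite rank; let $\sigma_\lambda$ be its smallest nonzero singular value, or zero if $K_\lambda=0$.

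\begin{corollary}\label{c:modes}
In the uniformly regular case of Theorem~\ref{t:stable}, for $\theta=(\phi,a)\in\cU$ and $\tilde\theta=(\tilde\phi,\tilde a)\in\cK$,
\[
\inf_L\dist(L\tilde a-a,\cN^d)\le C\|m_{\tilde\theta}-m_\theta\|.
\]
If $a$ has the Tucker form, then also
\[
\int_I\sigma_\lambda^2\,\|(\Id-\tilde P_\lambda)P_\lambda\|_{\rm HS}^2\,d\lambda\le C\|m_{\tilde\theta}-m_\theta\|^2.
\]
The same bound holds for the column spaces.
\end{corollary}

When the two row spaces have equal dimensions, the Hilbert--Schmidt norm above is the usual sine distance between them.

\section{Asymptotic Theory}

Let $(X_j,Z_j)$, $j\le n$, be i.i.d. Suppose that $\varepsilon=Z-m_\theta(X)$ satisfies
\[
E(e^{\xi^\top\varepsilon}\mid X)\le e^{s_0^2|\xi|^2/2}\qquad\text{for all }\xi,
\]
with a fixed $s_0$. This holds whenever $Z$ is bounded. For compact $\cK$, choose a smallest subset whose regression functions form a $\delta$-net of $\{m_\theta:\theta\in\cK\}$ in the supremum norm. Let $N(\delta)$ be its size, and let $\hat\theta$ minimize $\sum_j|Z_j-m_\theta(X_j)|^2$ over this subset.

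\begin{theorem}\label{t:upper}
Under the conditions of Theorem~\ref{t:stable},
\[
\sup_{\theta\in\cU\cap\cK}E_\theta\,\rho_\alpha^2(T_{\hat\theta},T_\theta)\le C\{\delta^2+n^{-1}\log N(\delta)\}.
\]
If $\theta^\circ$ is uniformly regular, the same holds for $\rho$.
\end{theorem}

For example, let the coordinates of $A$ in \eqref{e:A} lie in a ball of a Gaussian kernel space, and let $\phi$ lie in a H\"older ball of order $\beta\ge2$. On bounded sets, the entropy of the first ball is at most a power of $\log(1/\delta)$ \citep{kuhn}, and that of the second is $O(\delta^{-d/\beta})$ \citep[Theorem 2.7.1]{vw}. The predictors are then estimated at the rate $n^{-\beta/(2\beta+d)}$, whose exponent does not involve $p$ or $q$.

For finitely smooth modes we have a matching lower bound. Let $\cK_\beta$ consist of the parameters of the form \eqref{e:A}--\eqref{e:tucker}, with fixed numbers of mode functions, such that $|B_k|\le M$ and $f,g,\phi$ have H\"older norms of order $\beta\ge2$ at most $M$. Put
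\[
\delta_n=n^{-\beta/(2\beta+\max(p,q))}.
\]

\begin{theorem}\label{t:minimax}
Let $r\ge2d$ and $\varepsilon\sim N(0,\Id)$, independent of $X$. Let $\theta^\circ\in\cK_\beta$ be regular, with mode functions of norm less than $M$. For every sufficiently small $\alpha$ and every sufficiently small neighborhood $\cU$ of $\theta^\circ$,
\[
\inf_{\hat T}\ \sup_{\theta\in\cU\cap\cK_\beta}E_\theta\,\rho_\alpha^2(\hat T,T_\theta)\asymp\delta_n^2\qquad(n\to\infty),
\]
where $\hat T$ ranges over all estimators of an $\R^d$-valued predictor. If $\theta^\circ$ is uniformly regular, the same holds for $\rho$. The lower bound holds even when the link is known.
\end{theorem}

\section{Extension to High-Order Tensors}

For a tensor of order $m$ with mode dimensions $p_1,\dots,p_m\ge2$, \citet{llx} replace the singular triples by $r$ extracted CP components $(\lambda_i,\omega_i)$. Now $\Theta$ is a product of $m-1$ closed hemispheres and one sphere. We keep \eqref{e:T}, replace $\lambda^{1/2}$ by $\lambda^{1/m}$ in \eqref{e:A}, and use an $m$-linear form in \eqref{e:tucker}. The measure $\mu$ is uniform on $(I\times\Theta)^r$.

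\begin{corollary}\label{c:tensor}
Suppose that $r\ge3$ and that the extracted components, in random order, have a density on $(I\times\Theta)^r$ bounded above and away from zero. Then Theorems~\ref{t:central}--\ref{t:minimax} hold, with $\max_kp_k$ in place of $\max(p,q)$.
\end{corollary}

The assumption holds, for instance, when $X$ is generated from components with such a density and its CP decomposition is almost surely unique.

\section{Conclusion}

Summing over the components of a tensor restores a property that nonlinear SDR otherwise lacks. With at least twice as many components as predictors, the predictors of a regular model are determined up to an affine map, and they can be estimated at the rate of the regression function. Our constants come from compactness arguments, and we have not tracked their dependence on the dimensions. The rates take $d$ as known, and we make no claim that the least squares estimator can be computed efficiently.

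\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Three lemmas on frames}

For $J\subset\{1,\dots,r\}$, write $\omega_J=(\omega_i)_{i\in J}$.

\begin{lemma}\label{l:chain}
There are random frames $\omega^{(0)},\dots,\omega^{(N)}$, each with law $\nu$ and with the first and last independent, that have the following property. Let $k\le r-2$, and let $F$ and $e$ be measurable functions on $\Omega$. Suppose that for each $k$-set $J$ there is a function $F_J$ of $\omega_J$ with $|F-F_J|\le e$ almost everywhere. Then, almost surely,
\[
|F(\omega^{(0)})-F(\omega^{(N)})|\le2\sum_{l=0}^Ne(\omega^{(l)}).
\]
In particular, if $e=0$, then $F$ is almost everywhere constant.
\end{lemma}

\begin{proof}
Let $R,R'$ be independent Haar elements of $O(p)\times O(q)$. Givens elimination writes $R'=R_1\cdots R_N$ measurably, with $N$ fixed, where right multiplication by each $R_l$ changes at most two columns of one of the two matrices. Obtain $\omega^{(l)}\in\Omega$ from $RR_1\cdots R_l$ by changing the signs of pairs of columns. Each has law $\nu$, and $R$ and $RR'$ are independent. Consecutive frames share $\omega_J$ for some $k$-set $J$. The triangle inequality gives the result.
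\end{proof}

\begin{lemma}\label{l:sign}
$\Omega$ has four connected components, indexed by $(\det\mathsf U,\det\mathsf V)$. Let $\pi$ exchange the first two columns of both matrices, and let $\iota_j$ change the sign of the $j$th column of $\mathsf V$. These maps preserve $\nu$, and every function $\Gamma(\omega)=\sum_ic(\omega_i)$ satisfies
\begin{equation}\label{e:sign}
\Gamma(\pi\omega)=\Gamma(\omega),\qquad
\Gamma(\omega)+\Gamma(\iota_1\iota_2\omega)=\Gamma(\iota_1\omega)+\Gamma(\iota_2\omega).
\end{equation}
Hence, if $\Gamma$ is constant on each component, it is constant.
\end{lemma}

\begin{proof}
The admissible first rows of $\mathsf U$ form a connected subset of the sphere. For a fixed determinant, the matrices $\mathsf U$ form a bundle over this set with connected fiber $SO(p-1)$. This gives the components. The identities are immediate. The last claim follows because $\pi$ changes both determinants and $\iota_j$ changes only the second.
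\end{proof}

\begin{lemma}\label{l:indep}
Let the coordinates of $T_a$ be $k\le r-1$ analytic predictors that are linearly independent modulo constants. Then, $\mu$-almost everywhere, any $k$ of the vectors $\dot a(\lambda_i,\omega_i)$ are linearly independent.
\end{lemma}

\begin{proof}
For $j\le r-1$, the orthonormal $j$-frames in $\R^p$ and in $\R^q$ form connected analytic manifolds. So the rank of any $j$ of the vectors is almost everywhere equal to a constant $r_j$, with $r_0=0$. If $r_k<k$, there is $j\le k-1\le r-2$ with $r_j=r_{j+1}=j$. Almost everywhere, the span of all $r$ vectors is then the span of any $j$ of them.

The projection onto this span is almost surely unchanged when one $\lambda_i$ is resampled, so it equals its average over $\lambda$. It is therefore a function of $\omega_J$ for every $j$-set $J$, and Lemma~\ref{l:chain} shows that it is constant. Hence $\xi^\top\dot a=0$ on $I\times\Theta$ for some $\xi\ne0$. By analyticity along rays in \eqref{e:A}, $\xi^\top a=\xi^\top A(0,0)$. This contradicts linear independence.
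\end{proof}

\subsection{Proofs for Section 3 and of Proposition~\ref{p:regular}}

\begin{proof}[Proof of Theorem~\ref{t:central}]
For part 1, we show that if $m=\phi(T)=\phi'(T')$, with $T,T'$ bases of $\cS,\cS'$ and links as in Definition 1, then $m$ is such a function of a basis of $\cS\cap\cS'$. We may assume that $m$ is not constant, so that both dimensions lie between $1$ and $r-1$.

As its domain is convex, $\phi$ factors through the projection onto the span of its gradients. Replace $\cS$ by the corresponding subspace, and do the same for $\cS'$. By analyticity, the gradients of each link over any open set now span the whole space. It suffices to prove that $\cS=\cS'$ after this reduction.

Let $T_b$ be a basis of $\cS+\cS'$, of size $k\le r$. At each point $x=(\lambda,\omega)$, let $\xi(x)\in\R^k$ be the coordinate vector of the element
\[
\nabla\phi(T(x))^\top T-\nabla\phi'(T'(x))^\top T'\in\cS+\cS'.
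\]
Differentiating $\phi(T)=\phi'(T')$ in $\lambda_i$ gives $\xi(x)^\top\dot b(\lambda_i,\omega_i)=0$ for all $i$.

If $k\le r-1$, Lemma~\ref{l:indep} gives $\xi=0$. It also shows that the ranges of $T$ and $T'$ have interior points. The elements $\nabla\phi(T(x))^\top T$ therefore span $\cS$ and lie in $\cS'$. By symmetry, $\cS=\cS'$.

If $k=r$, the sum is direct, and $\xi\ne0$ on a nonempty open set. By Lemma~\ref{l:indep}, this set contains a point where $\partial_\lambda T$ and $\partial_\lambda T'$ have full rank and any $r-1$ of the vectors $\dot b(\lambda_i,\omega_i)$ are independent. Fix its frame. On a small box in $\lambda$, the hyperplane $\xi^\perp$ is spanned by any $r-1$ of these vectors. It thus depends on none of the $\lambda_i$. Hence $\nabla\phi$ stays on one line over an open set, and $\dim\cS=1$. Likewise $\dim\cS'=1$, which contradicts $r\ge3$.

For part 2, put $z_i=1+\lambda_i=1+|U_i|^2$ and $S_j=\sum_iz_i^j$. Let $e_j$ be the elementary symmetric polynomials. By Newton's identities, $e_d(z)$ is a polynomial in $T=(S_1,\dots,S_d)$. Also,
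\begin{equation}\label{e:example}
e_d(z)=\exp\Big(\sum_i\log z_i\Big)\,e_{r-d}(z_1^{-1},\dots,z_r^{-1})
\end{equation}
is an entire function of $T'=(\sum_i\log z_i,S_{-1},\dots,S_{-(r-d)})$, which has $r-d+1$ coordinates. These $r+1$ analytic predictors are linearly independent modulo constants, because their summands have distinct powers of $z$ as derivatives. Take $Y=e_d(z)+\varepsilon$ with an independent normal error.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c:central} and~\ref{c:affine}]
The assertions for $r\ge2d$ follow from part 1 and minimality. For $r=2d-1$, take the spaces $\cS,\cS'$ of part 2, both of dimension $d$. If some $\cS''$ of smaller dimension were sufficient, two applications of part 1 would make $\cS''\cap\cS\cap\cS'=0$ sufficient. So both spaces have least dimension.

For Corollary~\ref{c:affine}, apply the proof of part 1 with $\cS'$ spanned by $m=E[\tau(Y)\mid X]$. If $m$ is not constant, the intersection is nonzero, so $m\in\cS$. In either case $\phi_\tau$ is affine on the range of $T$. This range has interior points, so $\phi_\tau$ is affine.
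\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:regular}]
The gradients of all the $\phi_\tau$ together span $\R^d$, since otherwise a proper subspace would be sufficient. At most $d$ of the links are needed for this, and analyticity gives (R1). A cutoff outside a neighborhood of the compact range extends them smoothly to $\R^d$. Lemma~\ref{l:indep} and Fubini's theorem give (R2).

If no arc lies in a hyperplane, then $\dot a(\cdot,\omega_i)$ leaves any given proper subspace somewhere in every interval. Choosing the $\lambda_i$ successively shows that each $d\times d$ determinant is nonzero on a dense open set. Thus every frame is good.
\end{proof}

\subsection{Identification and stability for a fixed frame}

In this subsection, $r\ge2d$, $a_1,\dots,a_r\in C^1(I;\R^d)$, and $T(\lambda)=\sum_ia_i(\lambda_i)$. Let $\Lambda$ be the open set of interior points of $I^r$ with distinct coordinates at which any $d$ of the $\dot a_i(\lambda_i)$ are independent. We assume that $\Lambda$ is dense, and that $\phi\in C^2$ satisfies (R1). The map $T$ is open on $\Lambda$. Sums of other families of curves are denoted by $\tilde T$, $T_n$ and $\tilde T_n$.

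\begin{lemma}\label{l:rank}
Let $\chi_i:I\to\R^d$ be continuous, let $\eta_i=(\dot a_i,\chi_i)$, and let $W(\lambda)\subset\R^d\times\R^d$ be the span of the $\eta_i(\lambda_i)$. Fix one of the two coordinate projections $\mathsf P:\R^d\times\R^d\to\R^d$. If $\mathsf P(W(\lambda)^\perp)$ contains the rows of $D\phi(T(\lambda))$ for every $\lambda\in\Lambda$, then $\chi_i=L\dot a_i$ for all $i$, with one constant matrix $L$.
\end{lemma}

\begin{proof}
Let $k$ be the maximum of $\dim W$ on $I^r$. It is attained on a relatively open set. By (R1), it is attained at a point of $\Lambda$ where $D\phi(T)\ne0$. There $W^\perp\ne0$, so $k\le2d-1<r$.

At this point choose a set $B$ of $k+1$ indices whose vectors span $W$, and let $J\subset B$ be the support of a nontrivial linear relation among them. Any $d$ of the vectors are independent, so $|J|\ge d+1$. For each $i\in J$, the vectors indexed by $B\setminus\{i\}$ are independent. They remain so on a small box in $\Lambda$, and they span $W$ there because $k$ is maximal. Thus, on this box, $W$ does not depend on $\lambda_i$ for any $i\in J$.

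Vary these coordinates and fix the others. Then $W$ is constant while $T$ covers an open set. By (R1), $\mathsf P(W^\perp)=\R^d$, and so $k\le d$.

Now fix any $\lambda^0\in\Lambda$. The space $W(\lambda^0)$ has dimension $d$ and is the graph of a matrix $L$. Replace $\lambda_i^0$ by an arbitrary $s\in I$. The other $r-1\ge d$ vectors still span $W(\lambda^0)$, and the dimension cannot increase. Hence $\eta_i(s)\in W(\lambda^0)$.
\end{proof}

\begin{proposition}\label{p:fiber}
\begin{enumerate}
\item If $\tilde\phi$ and the $\tilde a_i$ are $C^1$ and $\tilde\phi(\tilde T)=\phi(T)$, then $\tilde a_i=La_i+c_i$ for all $i$, with $L$ invertible.
\item Suppose that $(\phi_n,a_{n,i})\to(\phi,a_i)$ and $(\tilde\phi_n,\tilde a_{n,i})\to(\tilde\phi,\tilde a_i)$ in $C^1$ on compact sets, where $\tilde T=T$ and $\tilde\phi(T)=\phi(T)$. Then there is $K$ such that, for all large $n$,
\[
\min_{L,c_1,\dots,c_r}\Big(\sum_i\|\tilde a_{n,i}-La_{n,i}-c_i\|_{L_2(I)}^2\Big)^{1/2}
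\le K\|\tilde\phi_n(\tilde T_n)-\phi_n(T_n)\|_{L_2(w\,d\lambda)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, differentiation gives $D\phi(T)\dot a_i=D\tilde\phi(\tilde T)\dot{\tilde a}_i$. Lemma~\ref{l:rank}, with the first projection, gives $\dot{\tilde a}_i=L\dot a_i$. Then $D\phi(T)=D\tilde\phi(\tilde T)L$ on $\Lambda$, so $L$ is invertible by (R1). We prove part 2 in three steps.

\emph{Step 1: linearization.} The Gram matrix of the centered curves $a_i$, summed over $i$, is nonsingular because $\Lambda$ is nonempty. So the minimizers converge, with $L_n\to\Id$ and $\sum_ic_{n,i}\to0$. Replace $\tilde a_{n,i}$ by $L_n^{-1}(\tilde a_{n,i}-c_{n,i})$ and $\tilde\phi_n(t)$ by $\tilde\phi_n(L_nt+\sum_ic_{n,i})$. This changes the left side by a bounded factor and leaves the right side unchanged.

If the claim fails, then along a subsequence $\tilde a_{n,i}=a_{n,i}+t_nb_{n,i}$ with $t_n>0$, the right side is $o(t_n)$, and
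\begin{equation}\label{e:orth}
\sum_i\|b_{n,i}\|_{L_2(I)}^2=1,\qquad
\sum_i\langle b_{n,i},La_{n,i}+c_i\rangle=0\quad\text{for all }L,c_i.
\end{equation}
The open set $T(\Lambda)$ is dense in the range of $T$, so $D\tilde\phi=D\phi$ on that range. Hence the average of $D\tilde\phi_n$ over the segment from $T_n$ to $\tilde T_n$ converges uniformly to $D\phi(T)$. With $\psi_n=(\tilde\phi_n-\phi_n)/t_n$, we obtain
\begin{equation}\label{e:lin}
D\phi(T_n)\sum_ib_{n,i}(\lambda_i)+\psi_n(T_n)\to0\quad\text{in }L_2(w\,d\lambda).
\end{equation}
Pass to a subsequence along which each $b_{n,i}$ converges weakly to some $b_i$.

\emph{Step 2: the convergence is strong, and $b_i\in C^1$.} It suffices to treat $i=1$ near a given $s^0\in I$. Choose $y^0=(\lambda_2^0,\dots,\lambda_r^0)$ from a point of $\Lambda$, with all its coordinates different from $s^0$. For $y=(\lambda_2,\dots,\lambda_r)$, put
\[
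\Psi_{n,s}(y)=(T_n(s,y),\lambda_{d+2},\dots,\lambda_r).
\]
Its absolute Jacobian $j_n(y)=|\det(\dot a_{n,2}(\lambda_2),\dots,\dot a_{n,d+1}(\lambda_{d+1}))|$ does not depend on $s$. By the inverse function theorem, there are a relative neighborhood $I_0$ of $s^0$ in $I$, a box $Q$ around $y^0$, and an open box $B$ with the following properties. The weight $w$ is bounded below on $I_0\times Q$. For $s\in I_0$ and large $n$, both $\Psi_{n,s}$ and its limit map $Q$ diffeomorphically onto sets containing $B$.

Take a smooth nonzero $\zeta\ge0$ with compact support in $B$. By (R1), the matrix
\[
G=\int_B\zeta(t,z)\,D\phi(t)^\top D\phi(t)\,dt\,dz
\]
is positive definite. Multiply \eqref{e:lin} by
\[
k_n(s,y)=G^{-1}\zeta(\Psi_{n,s}(y))\,D\phi(T_n(s,y))^\top j_n(y)
\]
and integrate over $y\in Q$. After the change of variables $\Psi_{n,s}$, the coefficient of $b_{n,1}(s)$ is $\Id$, and the term containing $\psi_n$ is a vector $\gamma_n$ that does not depend on $s$. Thus
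\[
b_{n,1}(s)+\gamma_n+\int_Qk_n(s,y)\,D\phi(T_n(s,y))\sum_{i\ge2}b_{n,i}(\lambda_i)\,dy\to0\quad\text{in }L_2(I_0).
\]
The kernel $k_nD\phi(T_n)$ converges uniformly to a continuous kernel. The limit has a continuous derivative in $s$, because $\phi\in C^2$, $a_1\in C^1$, and the Jacobian is free of $s$. By weak convergence, the integral converges pointwise and boundedly to a $C^1$ function of $s$. It follows that $\gamma_n$ is bounded, and we may assume that it converges. Hence $b_{n,1}\to b_1$ in $L_2(I_0)$ and $b_1\in C^1(I_0)$. A finite cover of $I$ completes the step. In particular, \eqref{e:orth} holds for the limits $b_i$ and $a_i$.

\emph{Step 3: identification of the limit.} The function $H=D\phi(T)\sum_ib_i$ is $C^1$, and $\psi_n(T_n)\to-H$ in $L_2(w\,d\lambda)$. Near a point of $\Lambda$, the maps $\Phi_n=(T_n,\lambda_{d+1},\dots,\lambda_r)$ are diffeomorphisms converging in $C^1$ to a diffeomorphism $\Phi$. On a common box in their images, $H\circ\Phi_n^{-1}\to H\circ\Phi^{-1}$ uniformly. So $H\circ\Phi^{-1}$ is an $L_2$ limit of the functions $-\psi_n(t)$, and it depends only on $t$.

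Thus $H=h(T)$ locally, with $h\in C^1$. Differentiating the $l$th coordinate in $\lambda_i$ gives
\[
\Big\{\nabla^2\phi_l(T)\sum_jb_j-\nabla h_l(T)\Big\}^{\!\top}\dot a_i+\nabla\phi_l(T)^\top\dot b_i=0,\qquad i=1,\dots,r.
\]
The vector in braces does not depend on $i$. Lemma~\ref{l:rank}, with the second projection, gives $b_i=La_i+c_i$. This contradicts the limit of \eqref{e:orth}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ident}}

Write $T=T_\theta$ and $\tilde T=T_{\tilde\theta}$. By continuity, $\tilde\phi(\tilde T)=\phi(T)$ on $I^r\times\overline\Omega$. For each good frame, Proposition~\ref{p:fiber} gives an invertible $L(\omega)$ with
\[
\dot{\tilde a}(\cdot,\omega_i)=L(\omega)\dot a(\cdot,\omega_i),\qquad i=1,\dots,r.
\]
Any $d$ of these equations determine $L(\omega)$. Since $r\ge\max(2d,3)$ implies $d\le r-2$, Lemma~\ref{l:chain} shows that $L$ is almost everywhere constant. After a linear reparametrization of $\tilde\theta$, we may take $L=\Id$.

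Then $\tilde T=T+\Gamma$, where $\Gamma(\omega)=\sum_ic(\omega_i)$ is $C^1$. Fix a good frame in $\Omega$. Differentiating $\tilde\phi(T+\Gamma)=\phi(T)$ in $\lambda$ gives $D\tilde\phi(T+\Gamma)=D\phi(T)$. Differentiating in any direction of $\omega$ then gives $D\phi(T)\,\partial\Gamma(\omega)=0$. As $\lambda$ varies, $T$ covers an open set, so $\partial\Gamma(\omega)=0$ by (R1). Good frames are dense, so $\Gamma$ is locally constant. By Lemma~\ref{l:sign}, it is constant.

For $d\le r<2d$, use \eqref{e:example}, where $T'$ has $r-d+1\le d$ coordinates. For $T=(S_1,\dots,S_d)$, every frame is good, by the Vandermonde determinant. The derivatives $\partial e_d/\partial S_k=(-1)^{k-1}e_{d-k}/k$ are polynomials in $T$ of distinct weighted degrees. They are therefore linearly independent on every open set, which is (R1). \qed

\subsection{Proof of Theorem~\ref{t:stable}}

We treat the two cases together, and write $\rho_*$ for the loss in question. If the assertion fails, there are $\theta_n\to\theta^\circ=(\phi,a)$ and $\tilde\theta_n\in\cK$ such that
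\[
\|\tilde m_n-m_n\|<\epsilon_n:=\rho_*(\tilde T_n,T_n)/n.
\]
Taking $L=0$ shows that the losses are bounded, so $\epsilon_n\to0$. We obtain a contradiction by proving that $\rho_*(\tilde T_n,T_n)=O(\epsilon_n)$ along a subsequence.

By compactness, we may assume that $\tilde\theta_n\to\tilde\theta$, and then $m_{\tilde\theta}=m_{\theta^\circ}$. Invertible affine reparametrizations of $\tilde\theta_n$ change neither $\tilde m_n$ nor the loss. So, by Theorem~\ref{t:ident}, we may assume that $T_{\tilde\theta}=T:=T_{\theta^\circ}$.

For functions of the frame, write $F_n\preceq\epsilon_n$ to mean $F_n=O_P(\epsilon_n)$ under $\nu$ in the regular case, and $\|F_n\|_{L_2(\nu)}=O(\epsilon_n)$ in the uniformly regular case. It suffices to check such a bound on a neighborhood of each good frame. Indeed, countably many of these neighborhoods have full measure in the first case, and finitely many cover $\overline\Omega$ in the second. Let $e_n(\omega)$ be the $L_2(w\,d\lambda)$ norm of $\tilde m_n-m_n$ at the frame $\omega$. Then $e_n\preceq\epsilon_n$.

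\emph{Step 1: the linear part does not depend on the frame.} Regress the $r$ curves $\tilde a_n(\cdot,\omega_i)$ on the curves $a_n(\cdot,\omega_i)$ as in part 2 of Proposition~\ref{p:fiber}. Let $L_n(\omega)$ be the least squares matrix, of minimal norm if it is not unique, and let $t_n(\omega)$ be the residual norm.

Every good frame has a neighborhood on which $t_n\le Ke_n$ for some $K$ and all large $n$. Otherwise, there would be $n_k\to\infty$ and frames $\omega^k$ converging to it with $t_{n_k}(\omega^k)>ke_{n_k}(\omega^k)$, contrary to the proposition. Hence $t_n\preceq\epsilon_n$.

For a $d$-set $J$, let $L_{n,J}(\omega_J)$ be the least squares matrix computed from the curves in $J$ alone. Near a good frame, their centered Gram matrix is uniformly nonsingular for large $n$. Thus $|L_n-L_{n,J}|\le Kt_n$ there, and $\max_J|L_n-L_{n,J}|\preceq\epsilon_n$. Lemma~\ref{l:chain} gives the same bound for $L_n(\omega)-L_n(\omega')$ with independent frames.

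A real variable $F$ with an independent copy $F'$ satisfies $P(|F-\operatorname{med}F|>t)\le2P(|F-F'|>t)$. So the entrywise median $\bar L_n$ satisfies $L_n-\bar L_n\preceq\epsilon_n$. Moreover $\bar L_n\to\Id$, because $L_n(\omega)\to\Id$ at good frames. Reparametrize $\tilde\theta_n$ by $\bar L_n^{-1}$, and let $\Gamma_n(\omega)$ be the uniform average of $\tilde T_n-T_n$ over $\lambda$. Then $\Gamma_n$ has the form in Lemma~\ref{l:sign}, it tends to zero uniformly, and
\begin{equation}\label{e:shift}
\|\tilde T_n-T_n-\Gamma_n\|_{L_2(I^r)}\preceq\epsilon_n.
\end{equation}
The links are uniformly Lipschitz on bounded sets, so also
\[
e_n'(\omega):=\|\tilde\phi_n(T_n+\Gamma_n)-\phi_n(T_n)\|_{L_2(w\,d\lambda)}\preceq\epsilon_n.
\]

\emph{Step 2: the shift is locally constant up to $O(\epsilon_n)$.} Let $\mathcal G$ be the relatively open set of frames in $\overline\Omega$ at which $\partial_\lambda T$ has rank $d$ for some $\lambda$. It contains all good frames. The point $\lambda$ can be taken in the interior, with distinct coordinates.

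By the inverse function theorem, each frame in $\mathcal G$ has a neighborhood $O$ and a ball $B$ in the range of $T$ with the following property. For large $n$ and all $\omega\in O$, the image of $w\,d\lambda$ under $T_n(\cdot,\omega)$ dominates a fixed positive multiple of Lebesgue measure on $B$. For $\omega,\omega'\in O$, comparison with $\phi_n$ gives
\[
\|\tilde\phi_n(\cdot+\Gamma_n(\omega))-\tilde\phi_n(\cdot+\Gamma_n(\omega'))\|_{L_2(B)}\le K\{e_n'(\omega)+e_n'(\omega')\}.
\]
The function on the left is $\{D\phi+o(1)\}\{\Gamma_n(\omega)-\Gamma_n(\omega')\}$, uniformly. By (R1), $\int_BD\phi^\top D\phi$ is positive definite. Hence
\[
|\Gamma_n(\omega)-\Gamma_n(\omega')|\le K'\{e_n'(\omega)+e_n'(\omega')\}.
\]
Choose $\omega_n'\in O$ with $e_n'(\omega_n')=O(\epsilon_n)$, and put $\gamma_n(O)=\Gamma_n(\omega_n')$. Then $\Gamma_n-\gamma_n(O)\preceq\epsilon_n$ on $O$. If two such neighborhoods meet, their intersection has positive measure, so their constants differ by $O(\epsilon_n)$.

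\emph{Step 3: the local constants agree.} Let $\Omega'$ be a component of $\Omega$. We claim that $\mathcal G\cap\Omega'$ is connected. Let $\mathcal D$ be one of its components, and consider the flow that rotates two fixed columns of $\mathsf U$ or of $\mathsf V$. It leaves at least $r-2\ge d$ of the $\omega_i$ unchanged. A trajectory starting at a good frame therefore stays in $\mathcal G$ as long as it stays in $\Omega'$.

Almost every frame is good, so the indicator of $\mathcal D$ has zero distributional derivative along each of these flows. Their generators span the tangent space, and so the indicator is almost everywhere constant on $\Omega'$. Every component is open and thus has full measure. This proves the claim.

By Step 2, there is one sequence of constants $\gamma_n(\Omega')$ with $\Gamma_n-\gamma_n(\Omega')\preceq\epsilon_n$ on $\Omega'$. The identities \eqref{e:sign} show that the four sequences differ by $O(\epsilon_n)$. Every neighborhood $O$ meets $\Omega$ in a set of positive measure. So $\Gamma_n-\gamma_n\preceq\epsilon_n$ for a single sequence $\gamma_n$.

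Together with \eqref{e:shift}, this gives $\|\tilde T_n-T_n-\gamma_n\|_{L_2(I^r)}\preceq\epsilon_n$. In the uniformly regular case, it follows that $\rho=O(\epsilon_n)$. In the regular case, Markov's inequality gives $\tilde T_n-T_n-\gamma_n=O_P(\epsilon_n)$ under $\mu$, and hence under $P_X$, so that $\rho_\alpha=O(\epsilon_n)$. \qed

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Proposition~\ref{p:gleason}]
Let $c(u,v)$ be the average of $b$ over $\lambda$. Conditioning on the frame gives
\[
\var_\mu(T_b)=r\|b-c\|_2^2+\var_\nu\sum_ic(\omega_i).
\]
Extend $c$ by $c(-u,-v)=c(u,v)$, so that the frame may be taken Haar on $O(p)\times O(q)$. Expand $c=\sum c_{jk}$ in spherical harmonics of degree $j$ in $u$ and $k$ in $v$. Given $\omega_1$, the vectors $u_2$ and $v_2$ are independent and uniform on the equators of $u_1$ and $v_1$. By the Funk--Hecke formula, averaging over equators multiplies a harmonic of degree $j$ on $S^{p-1}$ by $\kappa_{p,j}$. Here $\kappa_{p,j}=0$ for odd $j$, and
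\[
\kappa_{p,2l}=(-1)^l\prod_{i=1}^l\frac{2i-1}{p+2i-3}.
\]
Therefore
\[
\var_\nu\sum_ic(\omega_i)=r\sum_{(j,k)\ne(0,0)}\{1+(r-1)\kappa_{p,j}\kappa_{q,k}\}\|c_{jk}\|_2^2.
\]
For $(j,k)=(2,0)$, the factor in braces is $(p-r)/(p-1)$. This is zero if $p=r$ and at least $1/r$ otherwise. The case $(0,2)$ is symmetric. If $j$ or $k$ is odd, or if $j=k=2$, the factor is at least $1$. In all other cases one degree is at least $4$, and the factor is at least $1-3/(r+1)\ge1/4$. The constants and the harmonics with factor zero make up $\cN$, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:modes}]
Apply the proposition to each coordinate of $L\tilde a-a$, and use Theorem~\ref{t:stable}. This gives the first bound. The map $(\Id-\tilde P_\lambda)\Pi$ annihilates both $L\tilde a(\lambda,\cdot,\cdot)$ and $\cN^d$. So, for every $L$ and every $b\in\cN^d$,
\[
\sigma_\lambda\|(\Id-\tilde P_\lambda)P_\lambda\|_{\rm HS}\le\|(\Id-\tilde P_\lambda)K_\lambda\|_{\rm HS}\le\|(L\tilde a-a-b)(\lambda,\cdot,\cdot)\|_2.
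\]
Square and integrate to obtain the second bound.
\end{proof}

\subsection{Proofs for Sections 6 and 7}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
This is the standard argument for a finite class. For $m'$ in the net, put $\Delta=m'-m_\theta$ and
\[
R(m')=\sum_j\{|\Delta(X_j)|^2-2\varepsilon_j^\top\Delta(X_j)\}.
\]
The functions $\Delta$ are uniformly bounded. For small fixed $\eta>0$ and some $c>0$,
\[
Ee^{-\eta R(m')}\le\big(Ee^{-\eta|\Delta(X)|^2/2}\big)^n\le e^{-cn\|\Delta\|^2}.
\]
By Jensen's inequality, $E\max_{m'}\{cn\|\Delta\|^2-\eta R(m')\}\le\log N(\delta)$. Since $m_{\hat\theta}$ minimizes $R$, we have $ER(m_{\hat\theta})\le n\delta^2$. Hence
\[
cnE\|m_{\hat\theta}-m_\theta\|^2\le\log N(\delta)+\eta n\delta^2.
\]
Now apply Theorem~\ref{t:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
The class $\cK_\beta$ is compact. The regression function is Lipschitz in $(f,g,B_k,\phi)$ for the supremum norm on bounded sets, and $d\le\max(p,q)$. So $\log N(\delta)=O(\delta^{-\max(p,q)/\beta})$, and Theorem~\ref{t:upper} with $\delta=\delta_n$ gives the upper bound.

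For the lower bound, suppose that $p\ge q$; otherwise perturb $g$ instead of $f$. It suffices to treat $\rho_\alpha$.

\emph{A packing.} Since $a^\circ\ne0$, some coordinate $f_l$ has a coefficient $\gamma(\lambda,v)\in\R^d$ in \eqref{e:tucker} such that $\int|\gamma(\lambda,v)|^2dv$ is bounded below on a subinterval of $I$. Take a coordinate cube in $(\lambda,u)$ over this subinterval and inside the open hemisphere. Place in it $\asymp h^{-p}$ disjoint translates $\zeta_j$ of a fixed smooth bump rescaled to width $h$, each with zero integral in $\lambda$. For a binary vector $\sigma$, add $\delta\sum_j\sigma_j\zeta_j$ to $f_l$, where
\[
h=n^{-1/(2\beta+p)},\qquad\delta=\eta h^\beta.
\]
For small fixed $\eta$ and large $n$, these parameters lie in $\cU\cap\cK_\beta$. The Varshamov--Gilbert lemma provides $\exp(ch^{-p})$ vectors $\sigma$ that differ pairwise in at least one eighth of their coordinates \citep[Lemma 2.9]{tsybakov}.

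For two of them, $T_\sigma-T_{\sigma'}=T_b$, with $|b|\le C\delta$ and $\|b\|_2\ge c\delta$. The zero integrals give $|\int bF\,d\lambda|=O(\delta h)$ for bounded $F$ that are Lipschitz in $\lambda$. Conditioning on the frame then gives $\|T_b\|_{L_2(\mu)}\ge c\delta$. Also, the inner products of $T_b$ with $1$ and with the coordinates of $T_\sigma$ are $O(\delta h)$. The Gram matrix of $(1,T_\sigma)$ has a nonsingular limit, because the range of $T_{\theta^\circ}$ has interior points. Thus, for large $n$,
\begin{equation}\label{e:sep}
\rho(T_\sigma,T_{\sigma'})\ge c_1\delta,\qquad\|T_\sigma-T_{\sigma'}\|_\infty\le C\delta.
\end{equation}

\emph{Separation in quantile loss.} Choose small balls around $d+1$ affinely independent points in the range of $T_{\theta^\circ}$. Each has positive probability. Hence there is $c_0>0$ such that, for small $\alpha$, large $n$, and every set $\mathcal E$ with $P_X(\mathcal E)\ge1-2\alpha$,
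\begin{equation}\label{e:small}
\sup_{\mathcal E}|\xi^\top T_\sigma+\xi_0|\ge c_0(|\xi|+|\xi_0|)\qquad\text{for all }\xi,\xi_0.
\end{equation}
Suppose that some $\hat T$ has $\rho_\alpha$-loss less than $\kappa\delta$ for both $T_\sigma$ and $T_{\sigma'}$, where $\kappa\le1$. Let $L,L'$ be the corresponding matrices, and let $\mathcal E$ be the set on which both errors are at most $\kappa\delta$. By \eqref{e:small}, $L$ is invertible for large $n$. With $H=L'L^{-1}$, its operator norm $|H|$, and a suitable vector $c'$,
\[
|HT_\sigma+c'-T_{\sigma'}|\le(1+|H|)\kappa\delta\quad\text{on }\mathcal E.
\]
By \eqref{e:sep} and \eqref{e:small}, $|H-\Id|+|c'|\le C(1+|H|)\delta$, and hence $|H-\Id|+|c'|\le C'\delta$. The residual is therefore at most $C''\delta$ everywhere and at most $3\kappa\delta$ on $\mathcal E$. So
\[
\rho(T_\sigma,T_{\sigma'})\le\{3\kappa+C''\mu(\mathcal E^c)^{1/2}\}\delta.
\]
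Since $w>0$ almost everywhere, $\mu(\mathcal E^c)\to0$ uniformly as $\alpha\to0$. For small $\kappa$ and $\alpha$, this contradicts \eqref{e:sep}.

An estimator with loss less than $\kappa\delta$ therefore identifies $\sigma$. The Kullback--Leibler divergences between the sampling distributions are at most $Cn\delta^2=C\eta^2h^{-p}$. For small $\eta$, Fano's inequality bounds the maximal error probability of every test away from zero \citep[Chapter 2]{tsybakov}. This gives the lower bound. The link was the same for all $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tensor}]
Take $w=1$, and let $\Omega$ be the interior of $\Theta^r$ with the product measure. The geometry of the frames enters the proofs of the five theorems in four places.
\begin{enumerate}
\item Lemma~\ref{l:chain} holds by resampling $\omega_1,\dots,\omega_r$ one at a time.
\item Lemma~\ref{l:sign} is not needed, because $\Omega$ is connected.
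\item In Lemma~\ref{l:indep}, products of spheres replace the manifolds of orthonormal frames.
\item In Step 3 of the proof of Theorem~\ref{t:stable}, we use rotations of one unit vector in one $\omega_i$. These leave $r-1$ components unchanged, and their generators span the tangent space.
\end{enumerate}
In Theorem~\ref{t:minimax}, the entropy is governed by the largest mode, and we perturb a function of that mode. The rest is unchanged.
\end{proof}

\end{document}
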